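\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\bf Irremovable Singularities of Weak Closed-Loop Optimal Strategies for Stochastic Linear-Quadratic Problems}
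\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
A weak closed-loop optimal strategy of a stochastic linear-quadratic problem may have a gain that is not square-integrable near the terminal time. We ask whether a controller with memory can avoid this singularity. We consider constant coefficients, one Brownian motion, no control in the diffusion, and the cost $\E|X(T)|^2$. When every state can be steered to zero, we prove that the singularity is removable if and only if a Kalman-type condition of second order in the noise matrix holds. If it holds, an optimal control is produced by a linear memory, driven by the Brownian motion, with square-integrable coefficients. If it fails, then for almost every initial state no controller of linear growth with the usual integrability in time is optimal, even a nonlinear, path-dependent one with infinite-dimensional memory. For generic systems of this form with $n$ states and $m<n$ inputs, the problem is weakly closed-loop solvable exactly when $m>n/2$, while the singularity is removable exactly when $m>2n/3$. An explicit example in dimension three shows that the integrability exponent in the lower bound is sharp.

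\medskip
\noindent{\bf Keywords.} stochastic linear-quadratic control, weak closed-loop solvability, dynamic feedback, null controllability, Kalman condition.

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N35, 93B05, 93E20.

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_s\}_{s\ge0}$. Fix $T>0$ and constant matrices $A,C\in\R^{n\times n}$ and $B\in\R^{n\times m}$. For $(t,x)\in[0,T)\times\R^n$, consider the state equation
\begin{equation}\label{state}
dX(s)=[AX(s)+Bu(s)]\,ds+CX(s)\,dW(s),\quad s\in[t,T],\qquad X(t)=x,
\end{equation}
and the cost
\begin{equation}\label{cost}
J(t,x;u)=\E|X(T)|^2 .
\end{equation}
The control $u$ ranges over the space $\cU[t,T]$ of progressively measurable $\R^m$-valued processes with $\E\int_t^T|u|^2ds<\infty$.

\medskip
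{\bf Problem (SLQ).} Given $(t,x)$, minimize \eqref{cost} over $\cU[t,T]$ subject to \eqref{state}.
\medskip

A linear-quadratic (LQ) problem is \emph{open-loop solvable} if it has a minimizer for every $(t,x)$. It is \emph{closed-loop solvable} if minimizers are produced by a feedback $u=\Theta X+v$ in which $\Theta$ and $v$ are square-integrable and independent of $x$. Sun--Li--Yong \cite{SLY} showed that the second property is strictly stronger than the first. To close the gap, Sun--Wang--Yong \cite{SWY} introduced \emph{weak closed-loop strategies}. For these, $\Theta$ and $v$ need only be square-integrable on compact subintervals of $[t,T)$. One then obtains a feedback representation at the price of a singular gain.

The examples in \cite{SWY} suggest that this price might be avoidable.

\begin{example}\label{ex:intro}
Take $n=m=1$, $A=-2$, $B=1$, $C=2$ and $[t,T]=[0,1]$, as in \cite[Example 1.1]{SWY}. The singular feedback $u(s)=-X(s)/(1-s)$ is optimal, and no square-integrable gain is. The same control is, however, produced by
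\[
dZ=-2Z\,ds+2Z\,dW,\qquad Z(0)=x,\qquad u=-Z,
\]
because this gives $X(s)=(1-s)Z(s)$. With one auxiliary state, every coefficient of the controller is constant.
\end{example}

The optimal control in \cite[Example 5.1]{SWY} is also a geometric Brownian motion. In deterministic control it is well known that memory, in the form of delays, can replace a gain that blows up at a prescribed time; see Karafyllis \cite{Kar} and, recently, Zhang--Fridman \cite{ZF}. This leads to our question: {\sl Can weak closed-loop solvability be improved to solvability by a nonsingular controller, if the controller may be nonlinear and have memory?}

In general it cannot, and the obstruction is algebraic. For a subspace $\cV\subseteq\R^n$ and an integer $q\ge1$, put
\begin{equation}\label{Vq}
\cV^{(q)}=\{w\in\R^n:\ w,Cw,\dots,C^qw\in\cV\}.
\end{equation}
Let $\cK_q$ be the subspace at which the increasing sequence
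\begin{equation}\label{Kq}
\cV_0=\im B,\qquad \cV_{k+1}=\cV_k+A\cV_k^{(q)}
\end{equation}
stabilizes. This takes at most $n$ steps, and for $C=0$ it gives Kalman's controllable subspace.

The case $q=1$ is known. Buckdahn--Quincampoix--Tessitore \cite{BQT} proved, in dual form, that $\cK_1=\R^n$ characterizes approximate controllability of \eqref{state}; see also Goreac \cite{Gor}. In a more general setting, L\"u--Wang \cite{LW} recently obtained a Kalman-type criterion for exact null controllability, together with null controls given by deterministic gains that are bounded on each $[0,T']$, $T'<T$. In the language of \cite{SWY}, the condition $\cK_1=\R^n$ says that Problem (SLQ) is weakly closed-loop solvable with value zero. It does not decide whether the singularity is necessary.

We show that this is decided by $\cK_2$. Assume that $\cK_1=\R^n$.
\begin{itemize}
\item If $x\notin\cK_2$, no controller of linear growth is optimal at $(t,x)$. Here the growth rates are deterministic, integrable in time for the control and the drift of the memory, and square-integrable for the diffusion of the memory. No continuity, Markov property or bound on the dimension is assumed (Theorem \ref{thm:lower}).
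\item If $\cK_2=\R^n$, there is an optimal controller $u=UZ$, $dZ=\Gamma Z\,dW$, with $Z\in\R^n$, $U$ bounded and $\Gamma\in L^2$. More generally, for $2\le p<\infty$ one can have $\Gamma\in L^p$ exactly when $\cK_{\lfloor p\rfloor}=\R^n$ (Theorem \ref{thm:main}).
\end{itemize}
The obstruction is common. If $n/2<m\le2n/3$, then for an open dense set of $(A,B,C)$ the problem is weakly closed-loop solvable, yet no controller of the above class is optimal at any $x\ne0$ (Theorem \ref{thm:generic}). To our knowledge, the conditions with $q\ge2$ and these results are new. They concern exact optimality. We do not treat a controlled diffusion or running costs.

Section \ref{sec:prelim} defines the class of controllers and recalls the case $q=1$. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} gives the matching construction. Section \ref{sec:generic} treats generic systems, and Section \ref{sec:example} works out an example of the smallest possible dimension.

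\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for Euclidean and Hilbert norms and for the operator norm of a matrix. The letter $c$ denotes constants that may change from line to line. A control with $X(T)=0$ almost surely is a \emph{null control}.

We use the following facts about semialgebraic sets \cite[Chapter 2 and Section 9.3]{BCR}. They are preserved by Boolean operations and projections. A semialgebraic function on a half-line grows at most polynomially at infinity. A projection does not increase dimension, and the dimension of a set is at most that of its projection plus the largest dimension of a fibre. A semialgebraic subset of $\R^N$ of dimension less than $N$ lies in a proper algebraic subset.

\begin{definition}[\cite{SWY}]
Let $\Theta:[t,T)\to\R^{m\times n}$ be deterministic and let $v$ be progressively measurable, both square-integrable on $[t,T']$ for all $T'<T$. The pair $(\Theta,v)$ is a \emph{weak closed-loop optimal strategy} on $[t,T)$ if, for each $x$, its outcome $u=\Theta X+v$ lies in $\cU[t,T]$ and minimizes $J(t,x;\cdot)$. Problem (SLQ) is \emph{weakly closed-loop solvable} if such a pair exists for every $t$.
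\end{definition}

We describe controllers with memory through the bounds that their outputs satisfy.

\begin{definition}\label{def:tame}
Let $1\le p<\infty$, let $u\in\cU[t,T]$, and let $X$ solve \eqref{state}. The control $u$ is \emph{$p$-tame} at $(t,x)$ if there exist
\begin{enumerate}[(i)]
\item a process with values in a real separable Hilbert space,
\[
Z(s)=z+\int_t^sf(r)\,dr+\int_t^sg(r)\,dW(r),\qquad s\in[t,T],
\]
where $z$ is deterministic, $f$ and $g$ are progressively measurable, and $\int_t^T(|f|+|g|^2)\,dr<\infty$ almost surely;
\item deterministic nonnegative functions $\alpha\in L^1(t,T)$ and $\gamma\in L^p(t,T)$,
\end{enumerate}
such that, for almost every $(s,\omega)$,
\begin{equation}\label{tame}
|u(s)|+|f(s)|\le\alpha(s)\Lambda(s),\qquad |g(s)|\le\gamma(s)\Lambda(s),
\end{equation}
where
\[
\Lambda(s)=\max_{t\le r\le s}\big(1+|X(r)|^2+|Z(r)|^2\big)^{1/2}.
\]
\end{definition}

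The basic case is $p=2$. It asks for the same integrability in time that \cite[(A1)]{SWY} imposes on the drift and diffusion matrices of the state. We call the singularity \emph{removable} if there is a $2$-tame optimal control at every initial pair.

\begin{remark}\label{rem:class}
Bounded controls and the controls $u=\Theta X$ with $\Theta\in L^2$ are $2$-tame, with $Z=0$. So is every output in $\cU[t,T]$ of a controller
\begin{equation}\label{controller}
dZ=f(s,\omega,X,Z)\,ds+g(s,\omega,X,Z)\,dW,\qquad Z(t)=z(x),\qquad u=k(s,\omega,X,Z),
\end{equation}
whose coefficients are nonanticipative functionals of the paths of $X$ and $Z$ with the growth \eqref{tame} for $p=2$.

Arbitrary feedforward terms, such as $v$, are covered as follows. Suppose that $f,g,k$ do not depend on $x$ and are Lipschitz in the supremum norm of the past, with constant $\alpha(s)$ for $f,k$ and $\gamma(s)$ for $g$. Their values at the zero path are unrestricted. If \eqref{controller} produces null controls from both $x$ and $0$, then their difference is a tame null control at $(t,x)$, with the difference of the two memories as $Z$. Our lower bound therefore also excludes such controllers.
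\end{remark}

By \eqref{Kq}, $\cK_q$ is the smallest subspace $\cV$ satisfying
\begin{equation}\label{inv}
\im B\subseteq\cV,\qquad A\cV^{(q)}\subseteq\cV .
\end{equation}
In particular $\cK_1\supseteq\cK_2\supseteq\cdots$. If $\cK_q=\R^n$, no proper subspace satisfies \eqref{inv}. Adding one vector at a time, we then find a chain
\begin{equation}\label{chain}
\im B=\cV_0\subsetneq\dots\subsetneq\cV_\nu=\R^n,\qquad \cV_{i+1}=\cV_i\oplus\R Aw_i,\quad w_i\in\cV_i^{(q)} .
\end{equation}

The next result is essentially known \cite{BQT,LW}. We include a short proof of the form we need. Its last step is the usual passage from rapid stabilization to null controllability, as in \cite{CN,LW}.

\begin{proposition}\label{prop:first}
If a null control exists at $(t,x)$, then $x,Cx\in\cK_1$. If $\cK_1=\R^n$, there is a locally bounded $\Theta:[0,T)\to\R^{m\times n}$ such that $u=\Theta X$ is a null control at every $(t,x)$. In that case Problem {\rm(SLQ)} is weakly closed-loop solvable, and its optimal controls are exactly the null controls.
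\end{proposition}

\begin{proof}
Let $\pi$ be the orthogonal projection onto $\cK_1^\perp$. By \eqref{inv}, $\pi B=0$ and $\pi A=H_0\pi+H_1\pi C$ for some matrices $H_0,H_1$. If $X(T)=0$, the pair $(\pi X,\pi CX)$ is thus a square-integrable solution of a homogeneous linear backward SDE with terminal value zero. It vanishes by uniqueness, and continuity gives $\pi x=\pi Cx=0$.

Now let $\cK_1=\R^n$ and take the chain \eqref{chain} with $q=1$. Fix $\lambda>0$ and put $\cL(P)=PA+A^\top P+C^\top PC+\lambda P$. We claim that for each $i$ there are a symmetric $P_i\ge0$ with kernel $\cV_i$ and a complement $\cY_i$ of $\cV_i$ on which the form $\cL(P_i)$ is negative definite. For $i=\nu$ take $P_\nu=0$ and $\cY_\nu=\{0\}$.

Given the pair for $i+1$, choose $\ell\perp\cV_i+\cY_{i+1}$ with $\langle\ell,Aw_i\rangle=1$. Set $P_i=P_{i+1}+\e\ell\ell^\top$, with $\e>0$ so small that $\cL(P_i)$ is still negative definite on $\cY_{i+1}$. Then $\ker P_i=\cV_i$. Since $w_i,Cw_i\in\cV_i$, we have $\cL(P_i)w_i=\e\ell$. For $y\in\cY_{i+1}\oplus\R Aw_i$ and $\tilde y=y-\mu\langle\ell,y\rangle w_i$, it follows that
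\[
\langle\cL(P_i)\tilde y,\tilde y\rangle=\langle\cL(P_i)y,y\rangle-2\mu\e\langle\ell,y\rangle^2 .
\]
For large $\mu$ this is negative definite in $y$. The vectors $\tilde y$ form the required $\cY_i$.

Let $\Pi$ be the projection onto $\im B$ along $\cY_0$. Put $P=P_0+\e\Pi^\top\Pi>0$ and choose $\Theta_\lambda$ with $B\Theta_\lambda=-\mu\Pi$. For small $\e$ and then large $\mu$,
\[
\cL(P)+PB\Theta_\lambda+(PB\Theta_\lambda)^\top=\cL(P)-2\mu\e\Pi^\top\Pi<0 .
\]
The infimum of $|P|+|P^{-1}|+|\Theta_\lambda|$, over all $P>0$ and $\Theta_\lambda$ that make the left side negative definite, is therefore a finite semialgebraic function of $\lambda$. Hence for $\lambda=4^j$, $j\ge0$, we may choose these matrices with norms at most $c\lambda^N$.

Use the gain $\Theta_{4^j}$ on $[t_j,t_{j+1})$, where $t_j=T(1-2^{-j})$. It\^o's formula gives
\[
\E|X(s)|^2\le c\,16^{Nj}e^{-4^j(s-r)}\,\E|X(r)|^2,\qquad \max(t,t_j)\le r\le s\le t_{j+1}.
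\]
Since $4^j(t_{j+1}-t_j)=T2^{j-1}$, the supremum of $\E|X(s)|^2$ over $[t_j,t_{j+1}]$ decays faster than every geometric sequence. Thus $\Theta X\in\cU[t,T]$ and $X(T)=0$.
\end{proof}

\begin{remark}
We do not use the general equivalence of open-loop and weak closed-loop solvability stated in \cite{SWY}. For time-dependent coefficients it needs a further hypothesis. The problem with $dX=\mathbf 1_{[0,T/2]}u\,ds$ and cost \eqref{cost} is open-loop solvable, but a gain that is square-integrable on $[0,T/2]$ cannot bring two distinct states together at time $T/2$. A similar interior jump of the value appears in \cite[Section 6.3]{ZYM}.
\end{remark}

\section{A Lower Bound for Controllers with Memory}\label{sec:lower}

The main result of this section says that a tame control cannot eliminate the component of the state transverse to $\cK_q$.

\begin{theorem}\label{thm:lower}
Let $q\ge2$ be an integer. There is a constant $c$, depending only on $A,B,C$ and $q$, such that every control that is $q$-tame at $(t,x)$ satisfies
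\begin{equation}\label{lower}
\esssup_{\Omega}\frac{\dist(X(T),\cK_q)}{\Lambda(T)}\ \ge\ \frac{\dist(x,\cK_q)}{2\Lambda(t)}\,
\exp\Big(-c\int_t^T(1+\alpha+\gamma^q)\,ds\Big).
\end{equation}
If it is also a null control, then $C^jx\in\cK_q$ for every $j\ge0$.
\end{theorem}

The idea comes from the support theorem of Stroock--Varadhan \cite{SV}, although that theorem does not apply to our controllers. With positive probability, $W$ moves by about $\theta$ in a very short time. This replaces $X$ by nearly $e^{\theta C}X$ before the control can react. If $\theta$ is of order $1/\gamma$, the size of the memory changes only by a bounded factor. An almost sure bound on the transverse part of $X$ therefore bounds the transverse parts of $CX,\dots,C^qX$, and by \eqref{inv} these control its drift.

We need three lemmas. Throughout this section $u$ is $q$-tame, and
\[
a=2|A|+|C|^2+2(1+|B|)\alpha+\gamma^2\in L^1(t,T),\qquad b=1+2|C|+2\gamma\in L^q(t,T).
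\]
For a bounded deterministic function $\mu$ on $[t,T]$, let $\Q^\mu$ be the Girsanov measure under which $W^\mu=W-\int_t^{\cdot}\mu\,dr$ is a Brownian motion on $[t,T]$. It is equivalent to $\mathbb P$, and we denote its expectation by $\E^\mu$.

\begin{lemma}\label{lem:gauge}
There is a continuous adapted process $\rho\ge\Lambda$ with $\rho(t)=2\Lambda(t)\exp(\int_t^Ta\,ds)$ such that, for every bounded deterministic $\mu$,
\begin{equation}\label{super}
\E^\mu[\rho(r)\mid\cF_s]\le\rho(s)\exp\Big(\int_s^rb|\mu|\,d\tau\Big),\qquad t\le s\le r\le T,
\end{equation}
and $\sup_r\E^\mu\rho(r)^2<\infty$.
\end{lemma}

\begin{proof}
Let $Y=1+|X|^2+|Z|^2$. By It\^o's formula, $dY=\phi\,ds+\psi\,dW$ with
\[
\phi=2\langle X,AX+Bu\rangle+|CX|^2+2\langle Z,f\rangle+|g|^2,\qquad
\psi=2\langle X,CX\rangle+2\langle Z,g\rangle .
\]
By \eqref{tame}, $|\phi|\le a\Lambda^2$ and $|\psi|\le b\Lambda^2$.

We remove the running maximum by a device of Az\'ema--Yor \cite{AY}. Put $\rho_0=\Lambda+Y/\Lambda$. The process $\Lambda$ is continuous and nondecreasing, and $d\Lambda$ is carried by $\{Y=\Lambda^2\}$. Hence
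\[
d\rho_0=\Big(1-\frac{Y}{\Lambda^2}\Big)d\Lambda+\frac{dY}{\Lambda}=\frac{dY}{\Lambda}
=\rho_0\big[(\tilde a+\tilde b\mu)\,ds+\tilde b\,dW^\mu\big],
\]
where $|\tilde a|\le a$ and $|\tilde b|\le b$. It follows that
\[
\rho_0(s)\exp\Big(-\int_t^s(a+b|\mu|)\,dr\Big)\quad\text{and}\quad
\rho_0(s)^2\exp\Big(-\int_t^s(2a+2b|\mu|+b^2)\,dr\Big)
\]
are nonnegative local supermartingales under $\Q^\mu$ with deterministic initial values. They are therefore supermartingales. Take $\rho(s)=\rho_0(s)\exp(\int_s^Ta\,dr)$.
\end{proof}

Let $\pi$ be the orthogonal projection onto $\cK_q^\perp$, and define the deterministic functions
\[
\eta(s)=\esssup_\Omega\frac{|\pi X(s)|}{\rho(s)},\qquad M(s)=\sup_{s\le r\le T}\eta(r).
\]
The function $M$ is nonincreasing and takes values in $[0,1]$.

\begin{lemma}\label{lem:push}
For almost every $s\in(t,T)$, almost surely,
\begin{equation}\label{push}
|\pi e^{\theta C}X(s)|\le e^{|\theta|b(s)}M(s)\rho(s)\qquad\text{for all }\theta\in\R .
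\end{equation}
\end{lemma}

\begin{proof}
Let $s$ be a Lebesgue point of $b$. Fix $\theta\in\R$ and $0<h<T-s$, and take $\mu=(\theta/h)\mathbf 1_{[s,s+h]}$. On $[s,s+h]$,
\[
dX=\Big(\frac{\theta}{h}CX+AX+Bu\Big)dr+CX\,dW^\mu .
\]
Variation of constants gives
\[
X(s+h)=e^{\theta C}X(s)+\int_s^{s+h}e^{\theta C(s+h-r)/h}\big[(AX+Bu)\,dr+CX\,dW^\mu\big].
\]
Since $|X|\le\rho$, Lemma \ref{lem:gauge} shows that the stochastic integral has zero conditional mean under $\Q^\mu$. We also have $|AX+Bu|\le(|A|+|B|\alpha)\rho$. Moreover, the bound $|\pi X(s+h)|\le M(s)\rho(s+h)$ holds $\Q^\mu$-almost surely, because $\Q^\mu$ is equivalent to $\mathbb P$.

Apply $\pi$, take $\E^\mu[\,\cdot\mid\cF_s]$, and use \eqref{super}. This yields, almost surely,
\[
|\pi e^{\theta C}X(s)|\le\Big[M(s)+e^{|\theta||C|}\int_s^{s+h}(|A|+|B|\alpha)\,dr\Big]
\rho(s)\exp\Big(\frac{|\theta|}{h}\int_s^{s+h}b\,dr\Big).
\]
Letting $h\downarrow0$ along a sequence proves \eqref{push} for the fixed $\theta$. It then holds simultaneously for all rational $\theta$, and by continuity for all $\theta$.
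\end{proof}

The last lemma is an inequality of Markov type for exponential polynomials.

\begin{lemma}\label{lem:markov}
There is a constant $c$, depending only on $C$ and $q$, such that
\[
|\pi C^jy|\le c\,\beta^j\max_{|\theta|\le1/\beta}|\pi e^{\theta C}y|,\qquad y\in\R^n,\quad\beta\ge1,\quad 0\le j\le q .
\]
\end{lemma}

\begin{proof}
For $\delta\in[0,1]$, let $\chi_\delta$ be the monic characteristic polynomial of $\delta C$. A scalar solution of $\chi_\delta(d/d\tau)\varphi=0$ is determined by $\xi=(\varphi(0),\dots,\varphi^{(n-1)}(0))$. The quantity $\max_{|\tau|\le1}|\varphi(\tau)|$ is a continuous positive function of $(\delta,\xi)$ on the compact set $[0,1]\times\{|\xi|=1\}$. So $|\xi|\le c\max_{|\tau|\le1}|\varphi(\tau)|$ for all $\xi$, uniformly in $\delta$. The equation expresses higher derivatives through $\xi$ with bounded coefficients. Thus
\[
|\varphi^{(j)}(0)|\le c\max_{|\tau|\le1}|\varphi(\tau)|,\qquad 0\le j\le q .
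\]
By the Cayley--Hamilton theorem this applies, with $\delta=1/\beta$, to $\varphi(\tau)=\langle v,\pi e^{\tau C/\beta}y\rangle$ for every unit vector $v$. Here $\varphi^{(j)}(0)=\beta^{-j}\langle v,\pi C^jy\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{inv}, $\pi B=0$, and $\pi A$ vanishes on the common kernel of $\pi,\pi C,\dots,\pi C^q$. Hence $|\pi Ay|\le c\sum_{j=0}^q|\pi C^jy|$ for all $y$. Lemma \ref{lem:markov} with $\beta=b(s)$ and Lemma \ref{lem:push} now give
\begin{equation}\label{drift}
|\pi AX(s)|\le c\,b(s)^qM(s)\rho(s)\qquad\text{for almost every }(s,\omega).
\end{equation}
Since $\pi B=0$, the state equation implies
\[
\pi X(s)=\E\Big[\pi X(T)-\int_s^T\pi AX(r)\,dr\ \Big|\ \cF_s\Big].
\]
Using \eqref{drift}, and \eqref{super} with $\mu=0$, we obtain
\[
\eta(s)\le\eta(T)+c\int_s^Tb(r)^qM(r)\,dr,\qquad t\le s\le T .
\]
The right side is nonincreasing in $s$, so it also bounds $M(s)$. Gronwall's inequality yields
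\begin{equation}\label{gronwall}
\frac{|\pi x|}{\rho(t)}\le M(t)\le\eta(T)\exp\Big(c\int_t^Tb^q\,ds\Big).
\end{equation}
We have $\rho(T)\ge\Lambda(T)$, and $a+b^q\le c(1+\alpha+\gamma^q)$ because $q\ge2$. Inserting the value of $\rho(t)$ proves \eqref{lower}.

If $X(T)=0$, then $\eta(T)=0$, and \eqref{gronwall} gives $M\equiv0$. Let $s\downarrow t$ along times at which \eqref{push} holds. We get $\pi e^{\theta C}x=0$ for all $\theta$, and hence $\pi C^jx=0$ for all $j$.
\end{proof}

\section{Removal of the Singularity}\label{sec:upper}

In this section we show that Theorem \ref{thm:lower} gives the only obstruction. The construction is deterministic. We look for a gain $\Theta$ whose mean flow $\Psi$ tends to zero while $\Psi^{-1}C\Psi$ stays in $L^p$. The method is a saturation argument in the spirit of Jurdjevic--Kupka \cite{JK}, with quantitative control of this integral and of the gain.

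Fix an integer $q\ge2$ and an exponent $p$ with $2\le p<q+1$. A \emph{maneuver} is a step function $\Theta:[0,h]\to\R^{m\times n}$ with $h>0$. Its flow is the solution of $\dot F=(A+B\Theta)F$, $F(0)=I$, and its \emph{endpoint} is $F(h)$. Its \emph{action} and \emph{size} are
\[
\kappa=\int_0^h\big(1+|F^{-1}CF|^p\big)\,ds,\qquad \sigma=\sup_{[0,h]}\big(|F|+|\Theta F|\big).
\]
Suppose that a maneuver with endpoint $H$, action $\kappa_1$ and size $\sigma_1$ is followed by one with flow $F_2$, action $\kappa_2$ and size $\sigma_2$. During the second part the combined flow is $F_2H$. The combined maneuver therefore satisfies
\begin{equation}\label{concat}
\kappa\le\kappa_1+(|H||H^{-1}|)^p\kappa_2,\qquad \sigma\le\max(\sigma_1,|H|\sigma_2).
\end{equation}

\begin{definition}\label{def:cheap}
An invertible matrix $G$ is \emph{cheap} if there is $N>0$ such that, for all small $\e>0$, some maneuver satisfies
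\[
|F(h)-G|\le\e,\qquad\kappa\le\e,\qquad\sigma\le\e^{-N}.
\]
A subspace $\cV$ is \emph{good} if $e^\Xi$ is cheap for every $\Xi\in\R^{n\times n}$ with $\im\Xi\subseteq\cV$.
\end{definition}

To prove that $G$ is cheap, it suffices to find maneuvers, indexed by large integers $k$, with
\begin{equation}\label{seq}
|F(h)-G|+\kappa=O(2^{-\delta k}),\qquad\sigma=O(2^{Lk})
\end{equation}
for some $\delta,L>0$. Indeed, for a given $\e$ one takes $k=\delta^{-1}\log_2(1/\e)+O(1)$.

\begin{lemma}\label{lem:product}
\begin{enumerate}[\rm(i)]
\item A product of cheap matrices is cheap.
\item Let $G$ be cheap and $r>0$. There is $L$ such that, for all large $k$, some maneuver has endpoint within $2^{-rk}$ of $G^k$, action at most $2^{-rk}$, and size at most $2^{Lk}$.
\item The subspace $\im B$ is good.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), concatenate maneuvers with $\e=2^{-k}$ and use \eqref{concat} and \eqref{seq}.

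For (ii), fix $K>\max(2,|G|,|G^{-1}|)$ and take a maneuver as in Definition \ref{def:cheap}. For small $\e$, its endpoint and the inverse of its endpoint have norm at most $K$. Repeat it $k$ times. The resulting endpoint is within $kK^k\e$ of $G^k$. By \eqref{concat}, the action is at most $kK^{2pk}\e$ and the size is at most $K^k\e^{-N}$. Choose $\e=2^{-rk}K^{-(2p+1)k}$.

For (iii), write $\Xi=B\Theta_0$ and use the gain $2^k\Theta_0$ on $[0,2^{-k}]$. The flow and its inverse are bounded uniformly in $k$, and the endpoint is $\exp(\Xi+2^{-k}A)$. So \eqref{seq} holds with $\delta=L=1$.
\end{proof}

The next lemma is where the inequality $p<q+1$ is used.

\begin{lemma}\label{lem:step}
If $\cV$ is good and $w\in\cV^{(q)}$, then $\cV+\R Aw$ is good.
\end{lemma}

\begin{proof}
We may assume that $Aw\notin\cV$.

\medskip
{\it Step 1: A dilation.} Let $l\le q+1$ be the dimension of $\operatorname{span}\{w,Cw,\dots,C^qw\}\subseteq\cV$. The vectors $e_i=C^{i-1}w$, $1\le i\le l$, form a basis of this span. If $l\le q$, the span is $C$-invariant. Extend these vectors to a basis $e_1,\dots,e_d$ of $\cV$, set $e_{d+1}=Aw$, and extend further to a basis of $\R^n$. Matrix entries and the matrix units $E_{ij}$ refer to this basis. Define
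\[
\Delta e_i=2^{\omega_i}e_i,\qquad
\omega_i=\begin{cases}q+2-i,&i\le l,\\ 0,&i>l.\end{cases}
\]
Since $\cV$ is good, $\Delta$ and $\Delta^{-1}$ are cheap. Also $|\Delta^k|=O(2^{(q+1)k})$ and $|\Delta^{-k}|=O(1)$ as $k\to\infty$. We claim that
\begin{equation}\label{conj}
A_k:=2^{-(q+1)k}\Delta^{-k}A\Delta^k=E_{d+1,1}+O(2^{-k}),\qquad \Delta^{-k}C\Delta^k=O(2^k).
\end{equation}
The conjugation multiplies the $(i,j)$ entry by $2^{k(\omega_j-\omega_i)}$. The first formula follows from $Ae_1=e_{d+1}$, $\omega_1=q+1$, $\omega_{d+1}=0$, and $0\le\omega_j\le q$ for $j\ne1$.

For the second formula we check that $C_{ij}\ne0$ implies $\omega_j-\omega_i\le1$. If $j<l$, then $i=j+1$. If $j=l\le q$, then $i\le l$ by invariance, so $\omega_i\ge\omega_j$. In the remaining cases, $j=l=q+1$ or $j>l$, we have $\omega_j\le1$. This proves \eqref{conj}.

\medskip
{\it Step 2: The matrix $I+E_{d+1,1}$ is cheap.} Put $r=p(q+1)+1$. We concatenate three maneuvers.

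The first is given by Lemma \ref{lem:product}(ii) for $\Delta^k$. Its endpoint has the form $\Delta^kR_k$ with $R_k=I+O(2^{-k})$.

The second is the zero gain for a time $2^{-(q+1)k}$. During it, the combined flow is
\[
F=e^{sA}\Delta^kR_k=\Delta^ke^{\tau A_k}R_k,\qquad \tau=2^{(q+1)k}s\in[0,1].
\]
The factor $e^{\tau A_k}R_k$ and its inverse are uniformly bounded. By \eqref{conj}, $|F^{-1}CF|=O(2^k)$, so this part adds $O(2^{-(q+1-p)k})$ to the action. It ends at $H=\Delta^ke^{A_k}R_k$, where $|H|=O(2^{(q+1)k})$ and $|H^{-1}|=O(1)$.

The third is given by Lemma \ref{lem:product}(ii) for $\Delta^{-k}$. By \eqref{concat} and the choice of $r$, it adds $O(2^{-k})$ to the action. The final endpoint is
\[
\big(\Delta^{-k}+O(2^{-rk})\big)H=e^{A_k}R_k+O(2^{-k})=I+E_{d+1,1}+O(2^{-k}).
\]
The size grows at most exponentially in $k$. Hence \eqref{seq} holds with $\delta=\min(1,q+1-p)>0$.

\medskip
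{\it Step 3: The remaining directions.} Since $e_1\in\cV$, the matrix $I-E_{1,d+1}=\exp(-E_{1,d+1})$ is cheap. Therefore so is
\[
Q=(I-E_{1,d+1})(I+E_{d+1,1})(I-E_{1,d+1}).
\]
This matrix sends $e_1$ to $e_{d+1}$, sends $e_{d+1}$ to $-e_1$, and fixes the other basis vectors. Thus $Q^{-1}=Q^3$ is cheap too. For each $j$, the range of $Q^{-1}E_{d+1,j}Q$ is $\R e_1\subseteq\cV$. It follows that
\[
\exp(\tau E_{d+1,j})=Q\exp(\tau Q^{-1}E_{d+1,j}Q)\,Q^{-1}
\]
is cheap for all $\tau\in\R$.

We now know that $\exp(\tau E_{ij})$ is cheap for all $i\le d+1$, $j\le n$ and $\tau\in\R$. These $E_{ij}$ form a basis of the Lie algebra of the group of invertible $G$ with $\im(G-I)\subseteq\cV+\R Aw$. By the inverse function theorem, products of their one-parameter groups cover a neighbourhood of $I$ in this group. They therefore generate its identity component. That component contains $e^\Xi$ whenever $\im\Xi\subseteq\cV+\R Aw$, so Lemma \ref{lem:product}(i) finishes the proof.
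\end{proof}

\begin{proposition}\label{prop:flow}
Suppose that $\cK_q=\R^n$ and $2\le p<q+1$. There is a locally bounded $\Theta:[0,T)\to\R^{m\times n}$ such that the solution of $\dot\Psi=(A+B\Theta)\Psi$, $\Psi(0)=I$, satisfies
\[
\lim_{s\uparrow T}\Psi(s)=0,\qquad U:=\Theta\Psi\in L^\infty(0,T),\qquad \Gamma:=\Psi^{-1}C\Psi\in L^p(0,T).
\]
\end{proposition}

\begin{proof}
By \eqref{chain} and Lemmas \ref{lem:product} and \ref{lem:step}, the space $\R^n$ is good. In particular $\frac12I$ is cheap. Fix a small $\e<\min(T/2,1/8)$. For $j\ge1$, choose a maneuver for $\frac12I$ with tolerance $\e_j=\e j^{-2}$. Its duration is at most its action, so the total duration $h$ of these maneuvers is less than $T$. Let $\Theta=0$ on $[0,T-h)$, and run the maneuvers in order on $[T-h,T)$.

The $j$th endpoint is $\frac12(I+D_j)$ with $|D_j|\le2\e_j$. At the start of the $j$th maneuver,
\[
\Psi=2^{1-j}(I+D_{j-1})\cdots(I+D_1)\,e^{(T-h)A}.
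\]
Since $|D_j|\le\frac14$ and $\sum|D_j|<\infty$, this matrix has norm $O(2^{-j})$, and its condition number is bounded in $j$. As in \eqref{concat}, we obtain
\[
\int_0^T|\Gamma|^p\,ds\le c+c\sum_j\e_j<\infty .
\]
During the $j$th maneuver, $|\Psi|+|U|\le c\,2^{-j}(j^2/\e)^N$, which tends to zero.
\end{proof}

Combining the two bounds gives the main result of the paper.

\begin{theorem}\label{thm:main}
Consider Problem {\rm(SLQ)} with $\cK_1=\R^n$, and let $2\le p<\infty$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item For some $t\in[0,T)$ and every $x$, there is an optimal control that is $p$-tame at $(t,x)$.
\item $\cK_{\lfloor p\rfloor}=\R^n$.
\item There are deterministic $U\in L^\infty(0,T;\R^{m\times n})$ and $\Gamma\in L^p(0,T;\R^{n\times n})$, and a pair $(\Theta,0)$ that is a weak closed-loop optimal strategy on every $[t,T)$, whose outcome at each $(t,x)$ has the form
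\begin{equation}\label{comp}
u=UZ,\qquad dZ=\Gamma Z\,dW,
\end{equation}
with $Z(t)\in\R^n$ a deterministic linear function of $x$.
\end{enumerate}
In particular, the singularity is removable if and only if $\cK_2=\R^n$.
\end{theorem}

\begin{proof}
Let $q=\lfloor p\rfloor$. By Proposition \ref{prop:first}, the optimal controls are the null controls. A $p$-tame control is $q$-tame, so (i) implies (ii) by Theorem \ref{thm:lower}.

Assume (ii), and take $\Theta,\Psi,U,\Gamma$ from Proposition \ref{prop:flow}. With $\Psi(T)=0$, the function $\Psi$ is Lipschitz on $[0,T]$ and satisfies
\[
\dot\Psi=A\Psi+BU,\qquad \Psi\Gamma=C\Psi .
\]
Since $\Gamma\in L^2$, equation \eqref{comp} with $Z(t)=\Psi(t)^{-1}x$ has a continuous solution with $\E\sup_{[t,T]}|Z|^2<\infty$. Hence $u=UZ\in\cU[t,T]$, and
\[
d(\Psi Z)=(A\Psi Z+Bu)\,ds+C\Psi Z\,dW .
\]
So $X=\Psi Z$. This gives $X(T)=0$ and $u=\Theta X$ on $[t,T)$, which proves (iii).

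Finally, a control of the form \eqref{comp} satisfies \eqref{tame} with $\alpha=|U|$ and $\gamma=|\Gamma|$. Thus (iii) implies (i), for every $t$.
\end{proof}

\begin{remark}
The dimension $n$ of the memory in \eqref{comp} is minimal among linear controllers. Suppose that $Z\in\R^k$ and that $(X,Z)$ solves a homogeneous linear SDE with deterministic coefficients, integrable in the drift and square-integrable in the diffusion. The mean of $(X,Z)$ evolves by an invertible linear map. If $X(T)=0$ for all $x$, this map sends the initial vectors $(x,z(x))$ into $\{0\}\times\R^k$. These vectors span a space of dimension at least $n$, so $k\ge n$.
\end{remark}

\section{Generic Systems}\label{sec:generic}

Fix $1\le m<n$. A property is \emph{generic} if it holds for all $(A,B,C)$ outside a proper algebraic subset of $\R^{2n^2+nm}$. It then holds on an open dense set of full measure.

\begin{lemma}\label{lem:generic}
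Let $q\ge1$. If $m\le q(n-m)$, then generically $(\im B)^{(q)}=\{0\}$, and hence $\cK_q=\im B$. If $m>q(n-m)$, then generically $\cK_q=\R^n$.
\end{lemma}

\begin{proof}
Suppose first that $m\le q(n-m)$. The linear map
\[
(v_0,\dots,v_q)\longmapsto(CBv_{j-1}-Bv_j)_{1\le j\le q}
\]
is injective exactly when $\rank B=m$ and $(\im B)^{(q)}=\{0\}$. Injectivity means that some maximal minor is nonzero, so it is enough to give one example.

Since $n-m\le n\le(q+1)(n-m)$, we can split the standard basis into $n-m$ nonempty blocks of length at most $q+1$. On a block $e_1,\dots,e_l$, let $Ce_i=e_{i+1}$ for $i<l$ and $Ce_l=0$. Let the columns of $B$ be the $m$ basis vectors that are not last in their block. The $e_l$-coordinate of $C^{l-i}w$ equals the $e_i$-coordinate of $w$, and $l-i\le q$. Thus $w\in(\im B)^{(q)}$ forces $w=0$.

Now suppose that $m>q(n-m)$. For $1\le k\le n-m$, let $\Sigma_k$ be the set of $(A,B,C,\cV)$ such that $\rank B=m$ and $\cV$ is a subspace of codimension $k$ satisfying \eqref{inv}. When $\cV$ is identified with its orthogonal projection, $\Sigma_k$ is semialgebraic.

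For fixed $(B,C)$, the subspaces of codimension $k$ containing $\im B$ form a Grassmannian of dimension $k(n-m-k)$. For each of them,
\[
\dim\cV^{(q)}\ge n-(q+1)k>n-m-k,
\]
because $qk<m$. The condition $A\cV^{(q)}\subseteq\cV$ confines $A$ to a linear space of codimension $k\dim\cV^{(q)}>k(n-m-k)$. Therefore $\dim\Sigma_k<2n^2+nm$. Every triple with $\rank B=m$ and $\cK_q\ne\R^n$ lies in the projection of some $\Sigma_k$. These projections, and the triples with $\rank B<m$, lie in a proper algebraic subset.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $1\le m<n$. For generic $(A,B,C)$ and every $T>0$, Problem {\rm(SLQ)} behaves as follows.
\begin{enumerate}[\rm(i)]
\item If $m\le n/2$, it is not open-loop solvable.
\item If $n/2<m\le2n/3$, it is weakly closed-loop solvable, but at no $(t,x)$ with $x\ne0$ does it have a $2$-tame optimal control.
\item If $m>2n/3$, it is weakly closed-loop solvable and the singularity is removable. For $p\ge2$, it has $p$-tame optimal controls at all initial pairs if and only if $p<\lceil m/(n-m)\rceil$.
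\end{enumerate}
\end{theorem}

\begin{proof}
By the Cayley--Hamilton theorem, $\cV^{(q)}=\cV^{(n)}$ for $q\ge n$. So we may assume the conclusions of Lemma \ref{lem:generic} for all $q$ at once.

(i) Here $\cK_1=\im B$ and $(\im B)^{(1)}=\{0\}$. By Proposition \ref{prop:first}, no $x\ne0$ admits a null control. Take $x=Bv\ne0$ and $u=-h^{-1}v\mathbf 1_{[t,t+h]}$. Since $\int_t^T|Bu|\,ds=|x|$, the quantity $\E\sup|X|^2$ is bounded uniformly in $h$. Moreover,
\[
X(t+h)=\int_t^{t+h}AX\,ds+\int_t^{t+h}CX\,dW .
\]
Hence $J(t,x;u)\le c\,\E|X(t+h)|^2=O(h)$. The infimum of the cost is zero and is not attained.

(ii) Here $\cK_1=\R^n$, $\cK_2=\im B$ and $(\im B)^{(2)}=\{0\}$. By Proposition \ref{prop:first}, the problem is weakly closed-loop solvable and its optimal controls are null controls. If one of them is $2$-tame, Theorem \ref{thm:lower} gives $x\in(\im B)^{(2)}$, so $x=0$.

(iii) Here $\cK_1=\cK_2=\R^n$. In addition, $\cK_{\lfloor p\rfloor}=\R^n$ exactly when $\lfloor p\rfloor<m/(n-m)$, that is, when $p<\lceil m/(n-m)\rceil$. Apply Theorem \ref{thm:main}.
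\end{proof}

\begin{remark}\label{rem:minimal}
The situation $\cK_2\ne\cK_1=\R^n$ requires $2\le\rank B<n$, and hence $n\ge3$. The cases $\rank B\in\{0,n\}$ are clear. Suppose that $\rank B=1$, take the chain \eqref{chain} with $q=1$, and put $\cV_{-1}=\{0\}$. Assume inductively that $C\cV_{i-1}\subseteq\cV_{i-1}$ and $A\cV_{i-1}\subseteq\cV_i$. Then $w_i\notin\cV_{i-1}$, so $\cV_i=\cV_{i-1}\oplus\R w_i$. It follows that $C\cV_i\subseteq\cV_i$ and $A\cV_i\subseteq\cV_{i+1}$. The same chain therefore works for every $q$.
\end{remark}

\section{An Example}\label{sec:example}

We finish with an explicit problem with $n=3$ and $m=2$, the smallest dimensions allowed by Remark \ref{rem:minimal}. It also shows that the case $q=2$ of Theorem \ref{thm:lower} fails if $\gamma\in L^2$ is weakened to $\gamma\in L^p$ for all $p<2$.

\begin{example}
Consider the cost \eqref{cost} and the system
\[
\left\{\begin{aligned}
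dX_1&=X_3\,ds+X_2\,dW,\\
dX_2&=u_1\,ds+X_3\,dW,\\
dX_3&=u_2\,ds .
\end{aligned}\right.
\]
Write $r=T-s$. We first show that
\begin{equation}\label{gain}
u_1=-\frac{7}{r}X_2,\qquad u_2=-\frac{25}{r^2}X_1-\frac9rX_3
\end{equation}
is a weak closed-loop optimal strategy. Put $\xi=5X_1$ and $\zeta=5X_1+rX_3$. Under \eqref{gain},
\[
d\xi=\frac5r(\zeta-\xi)\,ds+5X_2\,dW,\qquad
d\zeta=-\frac5r\zeta\,ds+5X_2\,dW,\qquad
dX_2=-\frac7rX_2\,ds+\frac{\zeta-\xi}{r}\,dW .
\]
The process $Y=\xi^2+\zeta^2+5rX_2^2$ has drift
\[
\frac{10\xi(\zeta-\xi)-10\zeta^2+5(\zeta-\xi)^2}{r}+(25+25-75)X_2^2=-\frac5rY
\]
and diffusion coefficient $20X_2\zeta$. Since $2\sqrt{5r}\,|X_2\zeta|\le Y$, the process $Z=r^{-5}Y$ satisfies
\begin{equation}\label{Zex}
dZ=g\,dW,\qquad |g(s)|\le\frac{2\sqrt5}{\sqrt{T-s}}\,Z(s),\qquad t\le s<T .
\end{equation}
It is a nonnegative local martingale, so $\E Z(s)\le Z(t)$. By the definition of $Y$,
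\[
|u|^2\le c\,r^{-4}Y=c\,rZ,\qquad |X|^2\le c\,r^{-2}Y=c\,r^3Z .
\]
Hence $u\in\cU[t,T]$ and $X(T)=0$. So \eqref{gain} is optimal, and the value is zero.

Next, $\im B=\{x:x_1=0\}$ and $Cx=(x_2,x_3,0)^\top$. Therefore $(\im B)^{(2)}=\{0\}$ and $\cK_2=\im B$. By Theorem \ref{thm:lower}, every $2$-tame control has strictly positive cost at every $x\ne0$. No controller with the growth \eqref{tame} for $p=2$ is optimal there, whatever its memory.

Finally, the nonnegative continuous local martingale $Z$ converges almost surely as $s\uparrow T$. Thus $\int_t^T|g|^2ds<\infty$ almost surely, and $Z$ is an admissible memory in Definition \ref{def:tame}. By \eqref{Zex} and the bound $|u|\le c(1+Z)$, the outcome of \eqref{gain} satisfies \eqref{tame} with a constant $\alpha$ and with
\[
\gamma(s)=2\sqrt5\,(T-s)^{-1/2}.
\]
This optimal control is therefore $p$-tame for every $p\in[1,2)$, while for $x\ne0$ no optimal control is $2$-tame.
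\end{example}

\end{document}
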